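# Accelerated linear convergence of multivariate gradient descent with positive step sizes and no tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate gradient methods move every element of the parameter vector against its own partial derivative, with a separate step size and no momentum term. For smooth and strongly convex cost functions with condition number $\kappa$, Saab et al. (2022) proved that one such method converges linearly, with a bound of order $\kappa$ iterations per digit of accuracy. The silver step sizes reduce this to $\kappa^{0.787}$. This paper shows that positive element-wise step sizes do better, with no further assumption on the cost function and with gradients evaluated only at the iterates. In dimension $d$, we obtain $\mathcal O(\min\{d^{0.365}\sqrt\kappa,\kappa^{0.787}\})$ iterations per digit at $\mathcal O(d)$ cost per iteration. After a delay that is exponential in $d$ but independent of the accuracy, we obtain Nesterov's order $\mathcal O(\sqrt\kappa)$ with an absolute constant. A variant needs $\mathcal O(d^2)$ iterations per digit regardless of $\kappa$, and $\mathcal O(d)$ after a similar delay. The bounds hold almost surely for every iterate, and the same rates are attained without any knowledge of the smoothness or strong convexity constants.

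**Keywords:** Gradient descent optimization; Adaptive learning rate; Acceleration

## 1. Introduction

Many adaptive optimizers assign a learning rate to each model parameter. Their simplest form is

$$x_{k+1}=x_k-\chi_k\odot\nabla f(x_k),\qquad \chi_k\in(0,\infty)^d, \tag{1}$$

where $\odot$ is the element-wise product and $\chi_k$ is computed from the iterates and gradients seen so far. The MADAGRAD method of Saab, Saab, Phoha, Zhu, and Ray (2022) is of this form. Its step sizes are element-wise secant ratios, clipped to $[\epsilon,1]$ and multiplied by a scalar $\gamma$. Those authors also study an unclipped version that needs no tuning, under conditions that cannot be checked in advance.

Write $\Delta_k\triangleq f(x_k)-f(x^*)$ and $\kappa\triangleq L/\mu$. Theorem 1 of Saab et al. (2022) states that if $f$ is $L$-smooth and $\mu$-strongly convex and $0<\gamma<2\epsilon/L$, then

$$\Delta_k\le q^k\Delta_0,\qquad q=1+2\mu\gamma\left(\tfrac L2\gamma-\epsilon\right)\ge1-\frac{\epsilon^2}{\kappa}. \tag{2}$$

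This guarantee has two limitations. First, it requires knowledge of $L$. Second, its factor is far from the $1-1/\sqrt\kappa$ of momentum methods. The second limitation may appear inherent in (1): momentum routinely moves elements uphill, and (1) never does.

This paper removes both limitations by changing only the rule that selects $\chi_k$. The main observation is that a long downhill step can reach a point at which the partial derivatives have reversed their signs. A second downhill step can then reach any prescribed point near the start.

### 1.1. Related work

Scalar step sizes attain the order $\sqrt\kappa$ on quadratic functions (Young, 1953), and random scalar step sizes attain it on separable functions (Altschuler & Parrilo, 2024). For general smooth and strongly convex functions, the closest earlier work is that of Altschuler and Parrilo (2023). Their silver schedule needs $\mathcal O(\kappa^{1/p})$ iterations per digit, where $p=\log_2(1+\sqrt2)$, and requires $L$ and $\mu$. This is the best worst-case dependence on $\kappa$ that we know of in the literature for (1). The way such schedules compose is studied in Grimmer, Shu, and Wang (2024) and Zhang and Jiang (2024), and their proximal form in Wang, Ma, Yang, and Zhou (2024).

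Element-wise step sizes are usually analyzed as preconditioners. The methods of Kunstner, Portella, Schmidt, and Harvey (2023) and Gao, Chu, Ye, and Udell (2024) have bounds that are linear in the condition number under the best diagonal scaling. These bounds can be smaller than ours on badly scaled problems, but give no acceleration when rescaling does not help. Cautious optimizers (Liang, Chen, Liu, & Liu, 2024) obey the sign restriction of (1) by discarding the uphill elements of a momentum step. We know of no accelerated guarantee for them.

Regarding tuning, Malitsky and Mishchenko (2020) obtain the order $\kappa$ from scalar secant ratios. Tuning-free methods of order $\sqrt\kappa$ are given by Lan, Ouyang, and Zhang (2023) and Jiang, Tang, and Zhang (2026), but they are not of the form (1).

### 1.2. Contributions

All results concern (1) on the whole class of smooth and strongly convex functions.

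- *Faster than the silver rate*: With $\mathcal O(d)$ memory and work per iteration, $\mathcal O(\min\{d^{1-p/2}\sqrt\kappa,\kappa^{1/p}\})$ iterations per digit suffice (Theorem 1). The order is never worse than the silver rate, and is better whenever $d=o(\kappa^{1/p})$.
- *Nesterov's order in every dimension*: With a table indexed by sign patterns, the convergence factor is $2^{-1/(42\sqrt\kappa)}$. The dimension enters the iteration count only through an additive term (Theorem 2).
- *Factors independent of conditioning*: The factors $2^{-1/(24d^2)}$ and, with the table, $2^{-1/(24d)}$ are attainable (Theorem 3).
- *No tuning*: All these orders are attained without knowing $L$ or $\mu$ (Corollary 1).

The new ingredients are the relocation procedure of Section 2 and its infrequent use between long runs of gradient steps. The other tools are known. They are the accelerated proximal point recursion (Güler, 1992; Nesterov, 1983), wrapped around an inner method as in Lin, Mairal, and Harchaoui (2015); the silver schedule; the perceptron argument (Novikoff, 1962); the center-of-gravity method (Levin, 1965; Newman, 1965); and the guessing and checking of unknown constants (Nesterov, 2013).

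## 2. Proposed adaptive method

We minimize a differentiable $f:\mathbb R^d\to\mathbb R$ with minimizer $x^*$. We denote the current iterate by $x$, its $i$th element by $(x)_i$, and the $i$th unit vector by $e_i$. The constants $L$ and $\mu$ are taken as known until Section 3.4. Let

$$\rho\triangleq1+\sqrt2,\qquad p\triangleq\log_2\rho\approx1.2716,\qquad \alpha\triangleq1-p/2\approx0.3642.$$

**Moves.** Every iteration is a *move*, specified by a requested point $v$ and a tolerance $\tau>0$. Let $g=\nabla f(x)$, and draw independent $U_i$ uniformly from $(0,1)$. The move applies (1) with

$$(\chi)_i=\frac{\max\{0,\ \operatorname{sign}(g_i)(x-v)_i\}+\tau U_i/\sqrt d}{|g_i|}\quad\text{if }g_i\neq0, \tag{3}$$

and $(\chi)_i=1$ otherwise. All step sizes are thus positive. We call the request *admissible* if, for every $i$, either $(v-x)_i=0$ or $g_i(v-x)_i<0$. A move with an admissible request ends within distance $\tau$ of $v$.

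**Relocation.** Fix $b\in\{1,\dots,d\}$ and partition the indices into $D\triangleq\lceil d/b\rceil$ blocks of size at most $b$. For each sign pattern $\sigma\in\{-1,0,1\}^d$ supported in a block, a table stores a vector $w^\sigma$. Resetting the table sets all elements of these vectors to one, and fixes a center $c$ and a spacing $H$.

Algorithm 1 brings the iterate close to a target $y$. Its $l$th move has tolerance $2^{-l}\eta$. Elements that a request does not mention are requested to keep their current values.

**Algorithm 1** RELOCATE$(y,\eta)$

For each block $I$:

1. Set $\sigma_i\leftarrow-\operatorname{sign}(\partial_if(x))$ for $i\in I$, and $\sigma_i\leftarrow0$ otherwise. Let $S$ be the support of $\sigma$. If $S$ is empty, skip the block.
2. Move, requesting the value $c_i+H\sigma_iw_i^\sigma$ for each $i\in S$.
3. While $\sigma_i\partial_if(x)<0$ for some $i\in S$, pick one such $i$, increase $w^\sigma_i$ by one, and move with request $x+H\sigma_ie_i$. Such a move is called a *push*.
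4. Move, requesting the value $(y)_i$ for each $i\in S$.

Step 3 searches for a point at which all signs in the block are reversed. The table keeps the outcome, so that the search is paid for only once per pattern.

**Main iteration.** A relocation costs up to $2D$ moves besides pushes. We therefore separate relocations by about $D$ gradient steps. Choose integers $j$ and $n$ as follows:

- If $D\le\kappa^{1/p}$, let $j=\lfloor\log_2D\rfloor$ and $n=\lceil8\sqrt{\kappa/\rho^j}\rceil$.
- Otherwise, let $j$ be the least integer with $\rho^j\ge16\kappa$, and let $n=1$.

Set $m=2^j$ and $B=\rho^j$. For $1\le l<m$, let $h_l=1+\rho^{\nu(l)-1}$, where $2^{\nu(l)}$ is the largest power of two dividing $l$, and let $h_m=1$. This is the silver schedule followed by a unit step. Finally, define

$$N\triangleq42\min\{D^\alpha\sqrt\kappa,\ \kappa^{1/p}\},\qquad P\triangleq\begin{cases}0,&b=1,\\24\cdot2^bd\kappa,&b\ge2,\end{cases} \tag{4}$$

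as well as $E\triangleq\max\{1,\lceil P/N\rceil\}$ and $Q\triangleq3n(1+B)^m$.

**Algorithm 2** Accelerated multivariate gradient descent

Initialize $x\leftarrow x_0$ and $R\leftarrow\|\nabla f(x_0)\|/\mu$. For epochs numbered $0,1,2,\dots$:

1. If $E$ divides the epoch number, reset the table with $c\leftarrow x$ and $H\leftarrow16\kappa R$.
2. Set $u_0\leftarrow x$, $z_0\leftarrow x$ and $\eta\leftarrow R/(8Q^n)$.
3. For $t=1,\dots,n$:
   - Set $\theta_t\leftarrow2/(t+1)$ and $y_t\leftarrow(1-\theta_t)u_{t-1}+\theta_tz_{t-1}$.
   - If $t>1$, call RELOCATE$(y_t,\eta)$.
   - For $l=1,\dots,m$, move with request $x-h_l\nabla f(x)/L$ and tolerance $\eta$.
   - Set $u_t\leftarrow x$ and $z_t\leftarrow z_{t-1}+(u_t-y_t)/\theta_t$.
4. Set $R\leftarrow R/2$.

Two features of Algorithm 2 should be noted:

- The iterate changes only through (1), and every move is counted as an iteration. The auxiliary vectors serve only to select step sizes. No function values are used.
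- For $b=1$ there are no pushes, as shown below. The table is then constant, and each iteration needs $\mathcal O(d)$ memory and operations.

## 3. Global convergence

*Motivation*: The condition $\gamma<2\epsilon/L$ in (2) keeps all step sizes below $2/L$. On $f(x)=\mu x^2/2$, any such steps give $|x_{k+1}|\ge(1-2/\kappa)|x_k|$. Hence long steps are necessary for acceleration.

**Definition 1.** A differentiable function $f$ is $L$-smooth if $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.

**Definition 2.** It is $\mu$-strongly convex, with $\mu>0$, if $f-\frac\mu2\|\cdot\|^2$ is convex.

We assume both properties throughout. They give $\|x-x^*\|\le\|\nabla f(x)\|/\mu$ and (Nesterov, 2003, Theorem 2.1.5)

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2. \tag{5}$$

Let $R_0\triangleq\|\nabla f(x_0)\|/\mu$, which we may assume positive. Since $R_0^2\le2L\Delta_0/\mu^2$ and $\Delta_k\le\frac L2\|x_k-x^*\|^2$, we have

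$$\|x_k-x^*\|\le\Gamma R_0\quad\Longrightarrow\quad\Delta_k\le\kappa^2\Gamma^2\Delta_0. \tag{6}$$

### 3.1. Relocation

**Proposition 1.** *The following statements hold almost surely.*

*(i) If $\partial_if(x_k)\ne0$, then $\partial_if(x_{k+1})\ne0$. Consequently, if $\partial_if(x_k)=0$, then $x_0,\dots,x_k$ have the same $i$th element.*

*(ii) Let the table be reset with $\|c-x^*\|\le r$ and $H=8\kappa r$. Suppose that in every call of Algorithm 1 before the next reset, $\eta\le r$, the starting point and the target lie within $r$ of $x^*$, and these two points agree in every element whose partial derivative vanishes at the starting point. Then each call ends within $\eta$ of its target and makes at most $2D$ moves besides pushes. All these calls together make at most $P$ pushes, and their iterates lie within $34\kappa^2\sqrt b\,r$ of $x^*$.*

**Proof.** (i) Condition on the past and on all random numbers of the move except $U_i$. The element $(x_{k+1})_i$ is strictly monotone in $U_i$. By strong convexity, $\partial_if$ is strictly increasing in its $i$th argument. Thus at most one value of $U_i$ gives $\partial_if(x_{k+1})=0$. There are countably many pairs $(i,k)$, which proves the first claim. The second follows from (1).

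(ii) Consider a call that starts at $x^{\rm s}$. Define the *ideal point* by applying the same assignments and increments to $x^{\rm s}$, with no random perturbation. As long as the requests are admissible, the iterate is within $\sum_l2^{-l}\eta\le\eta$ of the ideal point. We check admissibility by induction over the moves.

Before Step 2, each $i\in S$ satisfies $|(x)_i-c_i|\le2r+\eta<H$. Since $w_i^\sigma\ge1$, the requested displacement has sign $\sigma_i$, which is downhill. A push is admissible by its defining condition. When Step 3 ends, (i) gives $\sigma_i\partial_if(x)>0$ for all $i\in S$, and

$$\sigma_i(x-y)_i\ge H-2r-\eta>0.$$

So the request in Step 4 is admissible. By (i), an index in $I\setminus S$ had zero partial derivative at $x^{\rm s}$, so its ideal value already equals $(y)_i$. Provided that Step 3 terminates, the final ideal point is therefore $y$.

It remains to count pushes. Fix $\sigma$ and write $v=c+H\sigma\odot w^\sigma$. This point changes only when a push is made for $\sigma$. During Step 3, the ideal point agrees with $v$ on $S$. Each of its other elements is taken from $x^{\rm s}$ or from $y$. Hence

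$$\|x-v\|\le(\sqrt2+1)r+\eta\le4r. \tag{7}$$

At a push in direction $i$, it follows that $\sigma_i\partial_if(v)\le4Lr\le LH/2$. Smoothness then gives

$$f(v+H\sigma_ie_i)\le f(v)+LH^2.$$

Initially, $f(v)-f(x^*)\le\frac L2(r+H\sqrt b)^2\le LH^2b$. After a total of $\pi$ pushes for this pattern, over any number of calls, we obtain

$$\frac\mu2\|v-x^*\|^2\le f(v)-f(x^*)\le LH^2(b+\pi). \tag{8}$$

On the other hand, $\sigma\odot w^\sigma$ has at most $b$ nonzero elements and $\ell_1$-norm at least $\pi$. If $\pi\ge b$, then

$$\|v-x^*\|\ge\frac{H\pi}{\sqrt b}-r\ge\frac{7H\pi}{8\sqrt b}.$$

Together with (8) and $b+\pi\le2\pi$, this yields $\pi\le\frac{256}{49}b\kappa$. Thus $\pi\le6b\kappa$ in all cases, and Step 3 terminates.

By (i), the supports that occur in a given block form an increasing chain. Each block therefore meets fewer than $2^{b+1}$ patterns. Since $Db\le2d$, the number of pushes is at most $D\,2^{b+1}\cdot6b\kappa\le24\cdot2^bd\kappa$.

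If $b=1$ and $w_i^\sigma=1$, then (7) gives $\|x-(x^*+H\sigma)\|\le5r$. Hence $\sigma_i\partial_if(x)\ge\mu H-5Lr>0$, and no push occurs.

Finally, (8) and $\pi\le6b\kappa$ give $\|v-x^*\|\le\sqrt{14b}\,\kappa H\le30\kappa^2\sqrt b\,r$. By (7), the claimed distance bound holds after Steps 2 and 3. After Step 4, the distance is at most $\sqrt2r+\eta$. □

### 3.2. Gradient steps between relocations

Define the convex, possibly extended-valued, function

$$\varphi(u)\triangleq\sup_{y}\Big\{f(y)+\langle\nabla f(y),u-y\rangle+\frac1{2L}\|\nabla f(y)\|^2\Big\}.$$

Taking $y=u$ shows that $\varphi\ge f$. If $u=x-\nabla f(x)/L$, then (5) bounds the expression in braces by $f(x)-\|\nabla f(x)\|^2/(2L)$, with equality at $y=x$. Therefore,

$$\nabla f(x)\in\partial\varphi\big(x-\nabla f(x)/L\big),\qquad\varphi(x^*)=f(x^*)=\min\varphi. \tag{9}$$

The next proposition says that $m$ silver steps satisfy the basic inequality of one proximal step of length $B/L$ on $\varphi$. It is a form of the composition property in Grimmer et al. (2024), Zhang and Jiang (2024) and Wang et al. (2024). We include a proof for completeness.

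**Proposition 2.** *Apply exact gradient steps of sizes $h_1/L,\dots,h_m/L$ starting from $y$. Let $a$ be the final point and $g$ the gradient used in the last step. Then, for all $u$ with $\varphi(u)<\infty$,*

$$\frac BL\big(\varphi(a)-\varphi(u)\big)+\frac{B^2}{2L^2}\|g\|^2+\frac12\|a-u\|^2\le\frac12\|y-u\|^2. \tag{10}$$

*Moreover, $\sum_lh_l=B$, and all points visited lie within $m\|y-x^*\|$ of $x^*$.*

**Proof.** Dividing $f$ by $L$, we may take $L=1$. We use induction on $j$. For $j=0$, we have $a=y-g$, and (10) is the subgradient inequality from (9).

Let $s=\sqrt2-1=1/\rho$. The schedule of level $j+1$ consists of two copies of the schedule of level $j$, with $sB$ added to the last step of the first copy. Its sum is $(2+s)B=\rho B$.

Let $a,g$ belong to the unmodified first copy. The second copy starts from $y'=a-sBg$. Denote its final point and last gradient by $a',g'$. Since $g\in\partial\varphi(a)$,

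$$sB\big(\varphi(a)-\varphi(u)\big)-\tfrac12s^2B^2\|g\|^2+\tfrac12\|y'-u\|^2\le\tfrac12\|a-u\|^2. \tag{11}$$

By the induction hypothesis,

$$B\big(\varphi(a')-\varphi(u)\big)+\tfrac12B^2\|g'\|^2+\tfrac12\|a'-u\|^2\le\tfrac12\|y'-u\|^2. \tag{12}$$

Put $\psi=(\varphi(a)-\varphi(a'))/B$ and $\omega=(a-a')/B$, so that $\psi\le\langle g,\omega\rangle$. Taking $u=a$ and $u=a'$ in (12) gives, respectively,

$$\|g'\|^2\le2\psi-\|\omega\|^2+s^2\|g\|^2,$$

$$\|g'\|^2\le\|\omega-sg\|^2\le\|\omega\|^2-2s\psi+s^2\|g\|^2.$$

Averaging these inequalities and multiplying by $\rho$, we obtain

$$\rho\|g'\|^2\le\sqrt2\,\psi+s\|g\|^2. \tag{13}$$

Since $1-s^2=2s$, the sum of (10), (11) and (12) is

$$\rho B\big(\varphi(a')-\varphi(u)\big)+B^2\Big[\sqrt2\,\psi+s\|g\|^2+\tfrac12\|g'\|^2\Big]+\tfrac12\|a'-u\|^2\le\tfrac12\|y-u\|^2.$$

By (13) and $\rho^2=2\rho+1$, the bracket is at least $\frac12\rho^2\|g'\|^2$. This proves (10) at level $j+1$.

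Taking $u=x^*$ in (10) bounds both $\|a-x^*\|$ and $B\|g\|$ by $\|y-x^*\|$. Thus $\|y'-x^*\|\le2\|y-x^*\|$, and the distance bound follows by induction. □

### 3.3. Smooth and strongly convex functions

**Proposition 3.** *Almost surely, every epoch of Algorithm 2 starts within its value of $R$ of $x^*$ and makes at most $N$ moves besides pushes. Between consecutive resets there are at most $P$ pushes, and all iterates lie within $68\kappa^2\sqrt b\,\bar R$ of $x^*$, where $\bar R$ is the value of $R$ at the earlier reset.*

**Proof.** We use induction over the epochs. Suppose that $\|u_0-x^*\|\le R$, as is true in the first epoch.

Let $\bar u_t,\bar y_t,\bar z_t$ be the points obtained from $u_0$ with exact relocations and exact gradient steps. Apply (10) with $y=\bar y_t$ and $u=(1-\theta_t)\bar u_{t-1}+\theta_tx^*$. Since $\bar y_t-u=\theta_t(\bar z_{t-1}-x^*)$ and $\bar u_t-u=\theta_t(\bar z_t-x^*)$, convexity of $\varphi$ gives

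$$\frac{B\big(\varphi(\bar u_t)-\varphi(x^*)\big)}{L\theta_t^2}+\frac{\|\bar z_t-x^*\|^2}2\le\frac{B(1-\theta_t)\big(\varphi(\bar u_{t-1})-\varphi(x^*)\big)}{L\theta_t^2}+\frac{\|\bar z_{t-1}-x^*\|^2}2.$$

The first term on the right is absent for $t=1$. For $t\ge2$, we have $(1-\theta_t)/\theta_t^2\le1/\theta_{t-1}^2$. Hence the left side is always at most $R^2/2$.

In particular, every $\bar z_t$ lies within $R$ of $x^*$. The same holds for the convex combinations $\bar u_t=(1-\theta_t)\bar u_{t-1}+\theta_t\bar z_t$ and $\bar y_t$. Both choices of $(j,n)$ satisfy $B(n+1)^2\ge64\kappa$. Using $\varphi\ge f$, we get

$$\|\bar u_n-x^*\|^2\le\frac{4\kappa R^2}{B(n+1)^2}\le\frac{R^2}{16}. \tag{14}$$

We next bound $\xi_t\triangleq\max\{\|u_t-\bar u_t\|,\|z_t-\bar z_t\|\}$. We claim that $\xi_t+2\eta\le2\eta Q^t$, which is at most $R/4$ for $t\le n$. This holds for $t=0$. Suppose that it holds for $t-1$.

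Then $u_{t-1}$ and $y_t$ lie within $2R$ of $x^*$. Also, $y_t$ is an affine combination of past iterates. By Proposition 1(i), it agrees with $u_{t-1}$ in every element whose partial derivative vanishes at $u_{t-1}$. So Proposition 1(ii) applies with $r=2\bar R$, and the gradient steps start within $\xi_{t-1}+\eta$ of $\bar y_t$.

Since $h_l\le B$, a gradient move changes an error $\zeta$ to an error $\zeta'$ with $\zeta'+\eta\le(1+B)(\zeta+\eta)$. All errors during these moves are thus at most $(1+B)^m(\xi_{t-1}+2\eta)\le2\eta Q^t$. Using $1/\theta_t\le n$ in the update of $z_t$,

$$\xi_t+2\eta\le\big(1+n+n(1+B)^m\big)(\xi_{t-1}+2\eta)\le Q(\xi_{t-1}+2\eta).$$

This proves the claim. With (14), it gives $\|u_n-x^*\|\le R/2$, which completes the induction over epochs.

We now count moves other than pushes. If $D\le\kappa^{1/p}$, then $m\le D$ and $D^p/\rho\le B\le\kappa$. The count is at most

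$$n(m+2D)\le27\sqrt{\kappa/B}\;D\le27\sqrt\rho\,D^\alpha\sqrt\kappa\le N.$$

Otherwise there is no relocation, and the count is $m\le2(16\kappa)^{1/p}\le18\kappa^{1/p}\le N$.

In both cases $m\le18\kappa$. By Proposition 2, the gradient moves stay within $mR+R/4\le36\kappa R$ of $x^*$. Proposition 1(ii) bounds the pushes and the remaining iterates. □

**Theorem 1.** *Let $f$ be $L$-smooth and $\mu$-strongly convex, and take $b=1$. Then, almost surely, the iterates of Algorithm 2 satisfy, for all $k\ge0$,*

$$f(x_k)-f(x^*)\le Cq^k\big(f(x_0)-f(x^*)\big), \tag{15}$$

*with $C=136^2\kappa^6$, $q=4^{-1/N}$ and $N=42\min\{d^\alpha\sqrt\kappa,\kappa^{1/p}\}$.*

**Proof.** Here $D=d$, $P=0$ and $E=1$. By Proposition 3, the iterate $x_k$ belongs to an epoch whose number is at least $k/N-1$. Hence $\|x_k-x^*\|\le136\kappa^22^{-k/N}R_0$, and (6) gives (15). □

The next theorem moves the dimension out of the convergence factor.

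**Theorem 2.** *Let $f$ be $L$-smooth and $\mu$-strongly convex, and take any $b\in\{1,\dots,d\}$. Then, almost surely, Algorithm 2 satisfies (15) for all $k$, with $C=68^2\kappa^6b\,4^{1+P/N}$ and $q=2^{-1/N}$, where $N$ and $P$ are given by (4). In particular, $b=d$ gives*

$$q=2^{-1/(42\sqrt\kappa)},$$

*and for every $\delta\in(0,1)$ we have $\Delta_k\le\delta\Delta_0$ as soon as*

$$k\ge42\sqrt\kappa\,\log_2(1/\delta)+\mathcal O(2^dd\kappa). \tag{16}$$

**Proof.** The $E$ epochs between two resets take at most $EN+P\le2EN$ iterations and divide $R$ by $2^E$. Therefore, the value $\bar R$ in force at iteration $k$ is at most $2^{E-k/(2N)}R_0$. Proposition 3 gives

$$\|x_k-x^*\|\le68\kappa^2\sqrt b\;2^{E-k/(2N)}R_0.$$

Now (6) and $E\le1+P/N$ yield (15). For $b=d$, we have $D=1$, $N=42\sqrt\kappa$, and $N\log_2C=2P+\mathcal O(\sqrt\kappa\log(2d\kappa))$. This gives (16). □

In low dimension, the factor can be made independent of $\kappa$.

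**Theorem 3.** *Let $f$ be $L$-smooth and $\mu$-strongly convex, take any $b\in\{1,\dots,d\}$, and put $\ell=\log_2(2\kappa)$. There is a method of the form (1) that almost surely satisfies (15) for all $k$, with*

$$q=2^{-1/(24dD)},\qquad C=170^2\kappa^7b\;4^{\,d+(d+1)(\ell+P/(24dD))}.$$

The method uses Algorithm 1 to visit the query points of the center-of-gravity method. Its description and the proof are in the Appendix.

### 3.4. Tuning reduction

In each theorem, the quantities $C=C(\kappa)$ and $q=q(\kappa)$ are nondecreasing in $\kappa$ for fixed $d$ and $b$, and $q\ge1/4$. Like MADAGRAD, the tuning-free method starts from two distinct points $x_{-1}$ and $x_0$ and their gradients.

**Corollary 1.** *For each of Theorems 1–3, there is a method of the form (1) that uses neither $L$ nor $\mu$ and, almost surely, satisfies for all $k$*

$$\Delta_k\le\kappa\big(576\kappa^4C(4\kappa)\big)^{\log_2^2(8\kappa)}\,q(4\kappa)^k\,\Delta_0. \tag{17}$$

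**Proof.** Compute the secant ratio

$$L_0=\frac{\|\nabla f(x_0)-\nabla f(x_{-1})\|}{\|x_0-x_{-1}\|}\in[\mu,L].$$

For $i=1,2,\dots$ and, within each $i$, for $l=0,\dots,i$, run the method afresh from the current iterate with the guesses

$$\hat\kappa=2^i,\qquad\hat L=2^lL_0,\qquad\hat\mu=\hat L/\hat\kappa.$$

Rule (3) produces positive step sizes even when the guesses are wrong. Let $G$ be the gradient norm at the start of a run, index its iterates by $t\ge0$, and put

$$\beta_t=\big(C(\hat\kappa)q(\hat\kappa)^t\big)^{1/2}G/\hat\mu.$$

End the run at its $t$th iterate, without moving, if the gradient norm exceeds $\hat L\beta_t$ or the next displacement would be longer than $2\beta_t$.

If $\hat L\ge L$ and $\hat\mu\le\mu$, then (15) and strong convexity place the $t$th iterate within $\beta_t$ of $x^*$. Such a run almost surely never ends. The indices $i=\lceil\log_2(2\kappa)\rceil$ and $l=\lceil\log_2(L/L_0)\rceil$ give such guesses. Hence there are at most $\log_2^2(8\kappa)$ runs, and all have $\hat\kappa\le4\kappa$ and $L/\hat\mu\le4\kappa^2$.

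Whenever a run reaches an iterate $t\ge1$, both tests were passed at $t-1$. By smoothness and $\beta_{t-1}\le2\beta_t$, the gradient norm at that iterate is at most

$$(\hat L+2L)\beta_{t-1}\le24\kappa^2\big(C(4\kappa)q(4\kappa)^t\big)^{1/2}G.$$

The last bound also holds for $t=0$. Multiplying these bounds over the runs, and using $2\mu\Delta_k\le\|\nabla f(x_k)\|^2$ and $\|\nabla f(x_0)\|^2\le2L\Delta_0$, gives (17). □

Replacing $\kappa$ by $4\kappa$ multiplies $N$ by less than three. The order of each rate is therefore preserved.

## 4. Results and discussion

Table 1 compares the guarantees. For example, when $d\approx\sqrt\kappa$, Theorem 1 needs $\mathcal O(\kappa^{0.683})$ iterations per digit, against $\mathcal O(\kappa^{0.787})$ for the silver schedule and $\mathcal O(\kappa/\epsilon^2)$ for (2).

**Table 1.** Order of the number of iterations that guarantees $\Delta_k\le\delta\Delta_0$, for $\delta\le1/2$.

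| Method | Form (1) | Iterations |
|---|---|---|
| Saab et al. (2022), Theorem 1 | yes | $\epsilon^{-2}\kappa\log(1/\delta)$ |
| Altschuler and Parrilo (2023) | yes | $\kappa^{0.787}\log(\kappa/\delta)$ |
| Theorem 1 | yes | $\min\{d^{0.365}\sqrt\kappa,\kappa^{0.787}\}\log(\kappa/\delta)$ |
| Theorem 2, $b=d$ | yes | $\sqrt\kappa\log(1/\delta)+2^dd\kappa$ |
| Theorem 3, $b=1$ | yes | $d^2\log(1/\delta)+d^3\log(2\kappa)$ |
| Theorem 3, $b=d$ | yes | $d\log(1/\delta)+2^dd^2\kappa$ |
| Nesterov (2003) | no | $\sqrt\kappa\log(1/\delta)$ |

Without tuning, the logarithm in the row of Theorem 1 becomes $\log(1/\delta)+\log^3(2\kappa)$. The additive terms in the rows of Theorems 2 and 3 are multiplied by $\log^2(2\kappa)$.

Theorem 2 shows that the sign restriction in (1) does not obstruct acceleration. In any fixed dimension, as $\delta\to0$, the iteration bound matches that of Nesterov's method up to an absolute constant. Neither separability nor a second derivative is required.

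The results have several limitations. They concern a new choice of $\chi_k$, not the secant rule of MADAGRAD, and they do not cover stochastic or non-convex problems. The step sizes are unclipped, the cost is not monotone along the iterates, and the small tolerances presuppose exact arithmetic. The table in Theorem 2 may need exponential memory, and Theorem 3 requires centroids of convex sets. We make no claim about practical performance.

## 5. Conclusion

Positive element-wise step sizes improve the convergence factor $1-\epsilon^2/\kappa$ of Saab et al. (2022) to $1-\Omega(1/\sqrt\kappa)$, on the same class of cost functions and without tuning, at the price of a prefactor depending on $d$ and $\kappa$. With linear memory and no exponential delay, they improve on the silver rate whenever $d=o(\kappa^{1/p})$. Whether the silver rate can be beaten in higher dimensions without such a delay is not settled here.

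## Appendix

**Proof of Theorem 3.** Start with $R=R_0$. Consider an epoch that begins at a point $a$ with $\|a-x^*\|\le R$. If $\nabla f(a)=0$, the iterate stays at $x^*$. Otherwise, let $J$ be the support of $\nabla f(a)$, and let $V=a+\operatorname{span}\{e_i:i\in J\}$. Let $K_0$ be the ball in $V$ with center $a$ and radius $3\sqrt\kappa R$. Put

$$\eta=\frac{R}{8\kappa^2},\qquad M=\lfloor3d\ln(24\kappa^3)\rfloor+1.$$

For $t=1,\dots,M$, call RELOCATE$(y_t,\eta)$, where $y_t$ is the centroid of $K_{t-1}$. Denote the resulting iterate by $a_t$, put $g_t=\nabla f(a_t)$, and set

$$K_t=K_{t-1}\cap\{v:\langle g_t,v-y_t\rangle\le0\}.$$

If the support of the gradient has grown, the epoch *fails*: relocate to $a$ and double $R$. Otherwise, relocate to the point $a_t$ with the smallest gradient norm, and divide $R$ by $2\kappa$. Both relocations use tolerance $\eta$. By Proposition 1(i), at most $d$ epochs fail.

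Since $M+1\le12d\ell$, an epoch makes at most $N'\triangleq24dD\ell$ moves besides pushes. Arrange the epochs in groups of $E'\triangleq\max\{1,\lceil P/N'\rceil\}$, ending a group early after a failure. At the start of each group, reset the table with $c=x$, $r=5\sqrt\kappa R$ and $H=8\kappa r$. All starting points and targets lie within $r$ of $x^*$, and each target lies in $V$ or is a past iterate. So Proposition 1 applies.

We verify that each epoch ends within the new value of $R$ of $x^*$. This is immediate after a failure. Otherwise, all $a_t$ lie in $V$ and all $g_t$ are supported in $J$. Let $x^\circ$ minimize $f$ on $V$. Since $f(x^\circ)\le f(a)$, we have $\|x^\circ-x^*\|\le\sqrt\kappa R$. Thus $K_0$ contains the ball in $V$ with center $x^\circ$ and radius $\eta$. This ball occupies at least a fraction $(24\kappa^3)^{-d}$ of the volume of $K_0$.

By Grünbaum (1960), a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Since $(1-1/e)^M<(24\kappa^3)^{-d}$, some point $v$ of the small ball is removed at some step $t$. Then $\langle g_t,v-y_t\rangle>0$, and hence $\langle g_t,a_t-x^\circ\rangle\le2\eta\|g_t\|$.

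Applying (5) twice to the restriction of $f$ to $V$ gives $\|g_t\|^2/L\le\langle g_t,a_t-x^\circ\rangle$. Therefore $\|g_t\|\le2L\eta$. The selected point lies within $2\kappa\eta$ of $x^*$, and the epoch ends within $3\kappa\eta\le R/(2\kappa)$ of $x^*$, as required.

Each group takes at most $E'N'+P\le2E'N'$ iterations. A group without a failure divides $R$ by $2^{E'\ell}$. Each of the at most $d$ other groups multiplies $R$ by at most two. With the distance bound of Proposition 1(ii), we obtain

$$\|x_k-x^*\|\le170\kappa^{5/2}\sqrt b\;2^{\,d+(d+1)E'\ell-k/(48dD)}R_0.$$

The result follows from (6) and $E'\ell\le\ell+P/(24dD)$. □
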